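# How Long Must the Sequence Be? An Exact Scaling Law for Graph Neural Networks on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph2Seq represents each vertex of a graph by a time series and handles larger graphs by running the series for longer. We determine exactly what a longer series can buy, for maximum independent set on Erdős–Rényi graphs of constant density. Suppose each vertex accumulates $n^\delta$ bits, counted as length times width times precision. Then the best achievable fraction of the optimum is
$$\frac{1+\delta}{2}.$$
The bound holds for all weights, for sum, mean, max and attention aggregators, for autoregressive decoding, and with unlimited global computation after every step. Thus networks of length, width and precision $n^{o(1)}$ are asymptotically no better than the greedy heuristic, and near-optimal solutions require $n^{1-o(1)}$ bits per vertex. We also find the exact exponent of the success probability above the threshold. The proof gives tight bounds for matrix–vector queries and multi-pass streams, and it determines the threshold in the fully adaptive clique query problem of Feige, Gamarnik, Neeman, Rácz and Tetali.

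## 1 Introduction

A learned graph algorithm is most useful when it keeps working on inputs far larger than those seen in training. Venkatakrishnan, Alizadeh and Viswanath (2018) argued that the obstacle to such scaling is the fixed size of the vertex embedding. Their method, Graph2Seq, keeps the whole trajectory of a recurrent graph convolution, and its length can be increased at test time. They showed that fixed-radius *local-gather* algorithms cannot compute certain functions exactly, and argued that an infinite noisy trajectory determines the graph. With length at most 15, they found independent sets within a factor 1.10 of a time-limited solver on Erdős–Rényi graphs of density 0.15 with up to 3,200 vertices. They left the effect of sequence length as an open direction.

Every actual network lies between constant and infinite length. The question for this range is: *how fast must the sequence grow with the graph in order to keep a given solution quality?*

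We answer it for independent sets on the same family of graphs. We use a strong version of the local-gather model, in which a controller with unlimited computing power reads all the time series after every step and chooses the next messages (§3.1). The only charged resource is *capacity*, the number of bits in one vertex's series. Our results are as follows.

1. **A scaling law.** Capacity $n^\delta$ yields a fraction $(1+\delta)/2$ of the optimum and no more. Above this threshold we determine the best success probability to first order in the exponent (§3.2).
2. **Polynomial length is necessary.** Graph2Seq with its full decoding procedure is at most half-optimal if its length, width and precision are $n^{o(1)}$. To stay within a factor 1.10 of the true optimum, their product must be at least $n^{9/11-o(1)}$ (§5.1).
3. **Tight query bounds.** With about $n^\gamma$ adaptive edge probes, $1\le\gamma\le2$, the largest clique that can be found in $G(n,1/2)$ has size $(1+\gamma/2+o(1))\log_2 n$. We obtain matching bounds for matrix–vector products and streams as well (§5.2).

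Networks in this model can beat the greedy threshold, so arguments that show a class of algorithms to be stable cannot give the law. We instead split each aggregation among polylogarithmically many players (§4). This makes almost all pairs inside any possible solution independent, conditionally on everything the network has computed.

## 2 Related Work

**Neural networks on graphs.** Dai et al. (2017) introduced the vertex-by-vertex decoding that Graph2Seq uses. Angelini and Ricci-Tersenghi (2023) and Wu, Zhao and Arora (2025) found that learned solvers for independent set often fail to improve on greedy heuristics. Gamarnik (2023) observed that constant-depth networks without global steps are at most half-optimal on sparse random graphs, by the bounds on local algorithms of Gamarnik and Sudan (2017) and Rahman and Virág (2017). Locality is no restriction in our setting, where the graph has diameter two. Loukas (2020) proved lower bounds on depth times width for worst-case graphs with bottlenecks, again without global steps. In the other direction, recurrent networks with random initialization and enough time and precision can run any algorithm on connected graphs (Rosenbluth and Grohe, 2025).

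**Independent sets in dense random graphs.** The greedy heuristic is half-optimal (Grimmett and McDiarmid, 1975), and Karp (1976) asked whether any efficient algorithm does better. Half-optimality is known for polynomials of degree $o(\log^2 n)$ (Huang and Sellke, 2025, following Wein, 2021). It is also known for online algorithms (Gamarnik, Kızıldağ and Warnke, 2025); Dhawan et al. (2026) treat hypergraphs. These classes do not contain the networks studied here.

**Query models.** Feige et al. (2020) asked for the largest clique that $n^\gamma$ edge probes can find in $G(n,1/2)$. They achieved $(1+\gamma/2)\log_2 n$, and our matching construction is an adaptation of their algorithm. For unrestricted adaptivity, the best earlier upper bound known to us is $\big(1+\sqrt{1-(2-\gamma)^2/2}\,\big)\log_2 n$, due to Alweiss et al. (2021). Feige and Ferster (2021) and Csóka and Pongrácz (2023) studied a bounded number of rounds.

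**Techniques.** Stopping an algorithm partway through the discovery of its solution appears in Alweiss et al. (2021) and in Gamarnik, Kızıldağ and Warnke (2025). Our counting lemma uses the encoding method of Kleitman and Winston (1982). Reducing linear queries to communication is standard (Sun et al., 2019), as is the rectangle property of protocols (Kushilevitz and Nisan, 1997).

## 3 Sequence Length and Solution Quality

Throughout, $p\in(0,1)$ is fixed and $G\sim G(n,p)$ has vertex set $V=\{1,\dots,n\}$. The neighborhood of $v$ is $\Gamma(v)$. Put
$$q=1-p,\qquad \lambda=1/q,\qquad m=\log_\lambda n .$$
With high probability the largest independent set of $G$ has size $(2+o(1))m$, and the greedy heuristic finds one of size $(1+o(1))m$ (Grimmett and McDiarmid, 1975).

### 3.1 Formal Computation Model

**Adaptive local-gather networks.** A *network* of length $T$ and message size $b$ repeats two operations for $t=1,\dots,T$.

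- In the *gather step*, a controller chooses a commutative monoid $(M_t,\oplus)$ with at most $2^b$ elements. It also chooses a message $\varphi_t(u,v)\in M_t$ for every ordered pair of vertices. These choices may depend arbitrarily on random bits and on all earlier entries of all the time series.
- In the *local step*, every vertex $v$ appends to its time series the entry
$$z_v(t)=\bigoplus_{u\in\Gamma(v)}\varphi_t(u,v).\tag{1}$$

At the end, the controller outputs a vertex set as an arbitrary function of the series and its random bits. The *capacity* of the network is $Tb$. The network may depend on $n$, so our bounds do not depend on how it was trained.

**What the model contains.** Consider the Graph2Seq rule
$$\mathbf x_v(t+1)=\mathrm{relu}\Big(\mathbf W\sum_{u\in\Gamma(v)}\mathbf x_u(t)+\mathbf b\Big)+\mathbf n_v(t+1),$$
with $w$ coordinates stored as $\kappa$-bit fixed-point numbers. The controller can compute every state from the earlier sums and the noise. Hence this is a network with $b=O(w(\kappa+\log n))$.

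Maximum is a monoid operation, and mean and attention are ratios of two sums. Vertex identifiers, random features, global pooling, virtual nodes, recurrent readouts and dense attention over vertex states are all computed by the controller at no cost.

**Remark.** Some limit on precision is needed, since the exact messages $2^{-u}$ reveal the graph in one step. Noise can supply this limit. Suppose each real-valued state is an $n^{O(1)}$-Lipschitz function of the neighbor sum plus Gaussian noise of variance at least $n^{-O(1)}$, and that with high probability all states stay below $n^{O(1)}$. Rounding messages to $C\log_2 n$ bits moves each conditional mean by at most $n^{O(1)-C}$. For large $C$, the two processes can therefore be coupled to agree for polynomially many steps with probability $1-o(1)$.

### 3.2 The Scaling Law

For $\alpha>1+\delta$ define
$$I(\alpha,\delta)=\frac{(\alpha-1)^2-\delta^2}{2}>0 .$$

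**Theorem 1.** *Fix $\delta\in(0,1]$ and $\alpha>0$. Let $P_n$ be the largest probability with which a network of capacity at most $n^\delta$ outputs an independent set of $G$ of size at least $\alpha m$.*

1. *If $\alpha<1+\delta$, then $P_n\to1$.*
2. *If $\alpha>1+\delta$, then $P_n=\lambda^{-(I(\alpha,\delta)+o(1))m^2}$.*

*In both cases the stated performance is attained with sum aggregation and one-bit messages.*

The proof is in Appendix A. The optimal network runs the greedy heuristic until about $n^\delta$ vertices remain, reads the graph on those vertices, and solves it exactly. The two stages contribute $(1-\delta)m$ and $2\delta m$ vertices. The exact solution takes quasi-polynomial time in the controller. The main content of the theorem is that no other use of the same capacity does better, whatever its running time.

## 4 Networks as Protocols

**Splitting the aggregation.** Let $k=\lceil m^3\rceil$. Give every pair of vertices a public color, uniform in $\{1,\dots,k\}$, independently of the other pairs and of $G$. Player $i$ knows which pairs of color $i$ are edges.

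In a *protocol*, the players write bits on a shared board, one at a time. Each bit is a function of the writer's input and the board. The board determines who writes next, when to stop, and the output. A protocol may depend on the coloring and on public random bits.

We say that a protocol has *load* at most $\ell$ if the following holds for every coloring and every value of the random bits. For each $U\subseteq V$ and each assignment to the pairs not contained in $U$, at most $2^{\ell|U|}$ complete transcripts occur as $G[U]$ varies.

**Proposition 1.** *A network of capacity $B$ can be simulated by a protocol with $knB$ bits and load at most $kB$. Any protocol with at most $C$ bits has load at most $\sqrt C$.*

**Theorem 2.** *Fix $\delta\in[0,1]$ and $\alpha>1+\delta$. A protocol with at most $n^3$ bits and load at most $n^{\delta+o(1)}$ outputs an independent set of size at least $\alpha m$ with probability at most $\lambda^{-(I(\alpha,\delta)-o(1))m^2}$.*

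**Outline of the argument.** The proofs are in Appendix B. Call a pair *exposed* if the board has made it noticeably more likely to be a non-edge. The load bound lets us orient the exposed pairs with out-degree $n^{\delta+o(1)}$. So when many pairs inside the eventual output $Y$ become exposed, part of $Y$ falls into a small set that can be read off the board.

We stop when a few such sets first cover $m$ vertices of $Y$. Call these vertices $A$, and let $R=Y\setminus A$. Two counts then compete.

- Every set of $n^{\delta+o(1)}$ vertices, however it was selected, contains at most about $\lambda^{\delta^2m^2/2}$ independent sets $A$. Each has only polylogarithmically many common non-neighbors, so the choice of $R$ adds almost nothing to this count.
- The pairs inside $R$ are still mostly unexposed, and almost all of them have distinct colors. Given the board, they are all non-edges with probability at most about $\lambda^{-(\alpha-1)^2m^2/2}$.

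The product of these two quantities is $\lambda^{-I(\alpha,\delta)m^2}$.

## 5 Applications

### 5.1 Scalability of Graph2Seq

The G2S-RNN solver builds an independent set one vertex at a time. Before each choice it recomputes all the time series and a global summary. It repeats this for each length up to $T_{\max}$ and returns the best set found.

**Corollary 1.** *Fix $\delta\in(0,1)$. Run this procedure with width $w$, $\kappa$-bit fixed-point states and arbitrary weights. If $T_{\max}w\kappa\le n^\delta$, then with high probability its output is at most a fraction $(1+\delta)/2+o(1)$ of the optimum.*

Solving $(1+\delta)/2=1/1.10$ gives the exponent $9/11$ quoted in §1. This is consistent with the published experiments, which used small $n$ and compared against a solver with a time limit. It shows that their ratio cannot persist against the true optimum under any subpolynomial growth of the architecture.

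### 5.2 Other Models: Products, Probes and Streams

We say that a model has *threshold* $\alpha^*$ if it can find an independent set of size $\alpha m$ with probability tending to 1 for every $\alpha<\alpha^*$, and only with probability tending to 0 for every $\alpha>\alpha^*$. Computation is unlimited.

**Corollary 2.** *Let $0<\delta\le1$ and $1\le\gamma\le2$.*

1. *With $n^\delta$ adaptive products of the adjacency matrix with integer vectors having $n^{o(1)}$-bit entries, the threshold is $1+\delta$.*
2. *With $n^\gamma\log^2n$ adaptive edge probes, the threshold is $1+\gamma/2$.*
3. *Suppose the edges are streamed in a uniformly random order, the same in every pass. With passes times bits of memory at most $n^\gamma\log^2 n$, the threshold is $1+\gamma/2$.*

Taking $p=1/2$ and complementing the graph, part 2 solves the clique query problem. At $\gamma=1$ it lowers the upper bound from $1+1/\sqrt2\approx1.707$ to the exact value $3/2$. Both corollaries are proved in Appendix C.

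## 6 Conclusion

For independent sets in dense random graphs, the achievable fraction of the optimum is linear in the logarithm of the capacity. It rises from one half at capacity $n^{o(1)}$ to one at capacity $n$, where the series can hold the whole graph. This confirms that a scalable representation must grow with its input, and shows that any constant-factor gain over the greedy heuristic requires polynomial growth.

Two cases are left open. The first is edge probability $n^{-c}$, where solutions are too large for their pairs to receive distinct colors cheaply. The second is aggregators that cannot be computed by merging partial results, such as an arbitrary function of a vertex's whole neighborhood.

## References

- R. Alweiss, C. Ben Hamida, X. He and A. Moreira. On the subgraph query problem. *Combinatorics, Probability and Computing*, 2021.
- M. C. Angelini and F. Ricci-Tersenghi. Modern graph neural networks do worse than classical greedy algorithms in solving combinatorial optimization problems like maximum independent set. *Nature Machine Intelligence*, 2023.
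- E. Csóka and A. Pongrácz. Finding cliques and dense subgraphs using edge queries. Preprint, 2023.
- H. Dai, E. Khalil, Y. Zhang, B. Dilkina and L. Song. Learning combinatorial optimization algorithms over graphs. *NeurIPS*, 2017.
- A. Dhawan, N. U. Dinh, E. C. Kızıldağ, N. Maitra and B. A. Şahin. Algorithmic phase transition for large independent sets in dense hypergraphs. arXiv:2605.05618, 2026.
- U. Feige and T. Ferster. A tight bound for the clique query problem in two rounds. Preprint, 2021.
- U. Feige, D. Gamarnik, J. Neeman, M. Z. Rácz and P. Tetali. Finding cliques using few probes. *Random Structures & Algorithms*, 2020.
- D. Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. arXiv:2306.02555, 2023.
- D. Gamarnik, E. C. Kızıldağ and L. Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.
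- D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 2017.
- G. Grimmett and C. McDiarmid. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1975.
- B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.
- R. M. Karp. The probabilistic analysis of some combinatorial search algorithms. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. *Annals of Probability*, 2017.
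- E. Rosenbluth and M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
- X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.
- S. B. Venkatakrishnan, M. Alizadeh and P. Viswanath. Graph2Seq: scalable learning dynamics for graphs. arXiv:1802.04948, 2018.
- A. S. Wein. Optimal low-degree hardness of maximum independent set. *Mathematical Statistics and Learning*, 2021.
- Y. Wu, H. Zhao and S. Arora. Unrealized expectations: comparing AI methods vs classical algorithms for maximum independent set. arXiv:2502.03669, 2025.

## A Section 3 Proofs

### A.1 Proof of Theorem 1

The upper bound in part 2 follows from Proposition 1 and Theorem 2, because $k=n^{o(1)}$ and $kn^{1+\delta}\le n^3$ for large $n$. It remains to construct a network.

If one vertex $u$ sends 1 and all others send 0, a single one-bit step shows $\Gamma(u)$ to the controller. Put $g=\lfloor(1-\delta)m\rfloor$ and $n'=\lfloor n^\delta/2\rfloor$.

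For $g$ steps, select the first remaining vertex, read its neighborhood, and delete the vertex and its neighbors. In each step every other remaining vertex survives independently with probability $q$. We have $nq^g\ge n^\delta$. By Chernoff's bound, with high probability each step multiplies the number of remaining vertices by $q(1\pm n^{-\delta/3})$, and so at least $n'$ vertices remain.

Now read the neighborhoods of the first $n'$ remaining vertices. The total length is $g+n'\le n^\delta$. Given the first stage, these vertices induce a graph $G'\sim G(n',p)$. Output the $g$ selected vertices together with a maximum independent set of $G'$. With high probability the output has size $(1-\delta)m+2\delta m-o(m)$. This proves part 1.

Let $\alpha>1+\delta$ and $j=\lceil\alpha m\rceil-g=(\alpha-1+\delta)m+O(1)$. Let $X$ count the independent $j$-sets of $G'$. Then
$$\mathbb E X=\binom{n'}{j}q^{\binom j2}=\lambda^{\left(\delta(\alpha-1+\delta)-\frac12(\alpha-1+\delta)^2+o(1)\right)m^2}=\lambda^{-(I(\alpha,\delta)+o(1))m^2}.$$
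For large $n$ we have $j-1\ge2\delta m$, and hence $n'q^{(j-1)/2}\le1$. Grouping pairs of $j$-sets by the size $i$ of their intersection gives
$$\frac{\mathbb EX^2}{\mathbb EX}\le\sum_{i=0}^j\binom ji\Big(n'q^{(j+i-1)/2}\Big)^{j-i}\le2^j .$$
Thus $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge2^{-j}\,\mathbb EX$. This is the lower bound in part 2. ∎

## B Section 4 Proofs

### B.1 Proof of Proposition 1

Make the controller's random bits public. In step $t$, for each vertex $v$, player $i$ writes the aggregate (1) restricted to the edges of color $i$ at $v$. This takes $b$ bits. Combining the $k$ values gives $z_v(t)$, so every player can follow the controller. The protocol has $knB$ bits.

Fix $U$ and all pairs not contained in $U$. Every pair at a vertex $v\notin U$ is then fixed, so the bits written for $v$ are determined by the earlier bits on the board. The transcript is therefore determined by the $kB|U|$ bits written for vertices of $U$.

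For a protocol with at most $C$ bits, the number of transcripts as $G[U]$ varies is at most $\min(2^C,2^{|U|^2})\le2^{\sqrt C\,|U|}$. ∎

### B.2 Proof of Theorem 2

Fix $\varepsilon\in(0,1/2)$. We let $n\to\infty$ first and $\varepsilon\to0$ at the end. Let $\ell=n^{\delta+o(1)}$, with $\ell\ge1$, bound the load. Set
$$y=\lceil\alpha m\rceil,\qquad a=\lceil m\rceil,\qquad r=y-a,$$
$$L=\lceil m^4\rceil,\qquad D=\lceil\ell L\rceil,\qquad c=\tfrac12\big(q^{1-\varepsilon}-q\big)>0 .$$
We may assume that the output $Y$ always has exactly $y$ vertices, by trimming larger outputs and replacing smaller ones. We pad the protocol with constant bits to length $N=n^3$. We must bound the probability that $Y$ is independent.

**The coloring.** A pair inside a set $Z$ is *lonely in $Z$* if no other pair inside $Z$ has its color.

**Lemma 1.** *With probability $1-e^{-\Omega(m^2\log m)}$ over the coloring, every $y$-set contains at most $\varepsilon m^2$ pairs that are not lonely in it.*

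*Proof.* Fix a $y$-set and reveal the colors of its pairs in order. Each repeats an earlier color with conditional probability at most $y^2/k=O(1/m)$. The number of non-lonely pairs is at most twice the number of repeats. So the set fails with probability at most
$$2^{y^2}(y^2/k)^{\varepsilon m^2/2}=e^{-\Omega(m^2\log m)}.$$
There are at most $n^y=e^{O(m^2)}$ sets. ∎

This failure probability is negligible compared with the bound we are proving. From now on, fix a coloring as in Lemma 1 and fix the public random bits. The transcript is then a function of $G$.

**The conditional law.** Let $\mu_t$ be the law of $G$ given the first $t$ bits. A graph produces a given prefix exactly when each player's input is consistent with the bits that player wrote. The inputs are independent a priori, so we have two facts.

- **(R1)** Under $\mu_t$, the $k$ color classes are independent.
- **(R2)** The laws $\mu_{t-1}$ and $\mu_t$ agree on every color class except that of the player who wrote bit $t$.

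A pair $e$ is *exposed at time $t$* if
$$\mu_t(e\text{ is a non-edge})>q^{1-\varepsilon}=q+2c .$$
Let $H_t$ be the graph of pairs exposed at time $t$. It is determined by the first $t$ bits, and $H_0$ is empty. The graphs $H_t$ need not increase with $t$.

**Typical graphs.** A vertex $v\in U$ is *special for $U$* if it has more than $q^{1-\varepsilon}|U|$ non-neighbors in $U\setminus\{v\}$. Call $G$ *typical* if it has the following three properties.

- **(T1)** Every set $U$ with $|U|\ge L^2$ has fewer than $L$ special vertices.
- **(T2)** For every $a$-set $A$, fewer than $L$ vertices outside $A$ have no neighbor in $A$.
- **(T3)** Whenever $t\le N$ and a nonempty set $U$ contains at least $D|U|$ pairs of $H_t$, at most a fraction $q+c$ of these pairs are non-edges of $G$.

**Lemma 2.** *The graph $G$ is typical with probability $1-e^{-\Omega(m^4)}$.*

*Proof.* For (T1), suppose $W\subseteq U$ consists of $L$ special vertices, where $|U|=u\ge L^2$. Then the number of non-edges between $W$ and $U\setminus W$ exceeds
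$$L\big((q+2c)u-L\big)\ge(q+c)Lu .$$
For fixed $U$ and $W$, Hoeffding's inequality bounds the probability of this by $e^{-2c^2Lu}$. There are at most $n^{2u}$ choices of $(U,W)$. Sum over $u$.

Property (T2) fails with probability at most $n^a\binom nLq^{aL}\le n^a/L!$, because $q^a\le1/n$.

For (T3), fix $U$ with $|U|=u$ and condition on all pairs not contained in $U$. By the load bound, at most $(N+1)2^{\ell u}$ prefixes can occur. Each of them determines a set of exposed pairs inside $U$. This list of sets does not depend on $G[U]$, whose pairs are still independent. By Hoeffding's inequality, the probability that some listed set with at least $Du$ pairs has a fraction of non-edges above $q+c$ is at most
$$(N+1)\,2^{\ell u}\,e^{-2c^2Du}.$$
Since $D\ge\ell L$, multiplying by the $n^u$ choices of $U$ gives at most $e^{-c^2Lu}$ for large $n$. Sum over $u\ge1$. ∎

**Small sets contain few partial solutions.** A *frame* of $G$ is a pair $(A,R)$ of disjoint sets with $|A|=a$ and $|R|=r$, such that $A$ is independent and no edge joins $A$ to $R$. Nothing is required of the pairs inside $R$.

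**Lemma 3.** *Let $G$ be typical, let $s\ge0$, and let $|S|\le\lambda^s$. The number of frames with $A\subseteq S$ is at most*
$$(a+1)\,L^{2a+r}\,\lambda^{\,s+s^2/(2(1-\varepsilon))}.$$

*Proof.* We encode $A$. Start with $U_0=S$. Suppose $v_0,\dots,v_{i-1}$ have been chosen and all other vertices of $A$ lie in $U_i$. Stop if $|U_i|<L^2$, or if every unchosen vertex of $A$ is special for $U_i$. Otherwise choose an unchosen $v_i\in A$ that is not special for $U_i$, and let $U_{i+1}$ be the set of its non-neighbors in $U_i\setminus\{v_i\}$. Since $A$ is independent, its unchosen vertices lie in $U_{i+1}$.

The set $U_i$ is determined by $S$ and $v_0,\dots,v_{i-1}$, and $|U_i|\le\lambda^{s-(1-\varepsilon)i}$. For each of the $a+1$ possible lengths, the number of sequences is therefore at most
$$\prod_{i\ge0}\lambda^{\max(s-(1-\varepsilon)i,\,0)}\le\lambda^{\,s+s^2/(2(1-\varepsilon))}.$$

When the encoding stops, the rest of $A$ lies in a set of size less than $L^2$ that is determined by the sequence. This set is $U_i$ if $|U_i|<L^2$. Otherwise it is the set of special vertices of $U_i$, which is small by (T1). So the rest of $A$ has at most $L^{2a}$ possible values. Given $A$, property (T2) leaves at most $L^r$ choices of $R$. ∎

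**The exposed graph is sparse everywhere.** Call a prefix of length $t$ *good* if $\mu_t(G\text{ is not typical})\le e^{-m^3}$. Lemma 2 and Markov's inequality give
$$\mathbb P(\text{some prefix of the transcript is not good})\le(N+1)\,e^{m^3}e^{-\Omega(m^4)}\le e^{-m^3}.\tag{2}$$

**Lemma 4.** *After a good prefix, $H_t$ has an orientation with all out-degrees at most $2D$.*

*Proof.* Suppose a nonempty set $U$ contains at least $D|U|$ pairs of $H_t$. Under $\mu_t$, the fraction of non-edges among these pairs has mean above $q+2c$. This fraction is at most 1, so it exceeds $q+c$ with $\mu_t$-probability at least $c$. In that event (T3) fails, which contradicts goodness for large $n$.

Hence every nonempty induced subgraph of $H_t$ has a vertex of degree less than $2D$. Repeatedly remove such a vertex and orient its remaining pairs away from it. ∎

Fix such an orientation for each good prefix, and let $Q_t(v)$ be the set of out-neighbors of $v$. After a prefix that is not good, put $Q_t(v)=\emptyset$.

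Let $J=\lceil(\alpha+1)/\varepsilon\rceil$. A *container at time $t$* is a union of at most $J$ sets $Q_{t'}(v)$ with $t'\le t$ and $v\in V$. At time $N$, the output $Y$ also counts as a container. The containers at time $t$ are determined by the first $t$ bits. There are $n^{O(J)}$ of them, and each has size at most $2DJ=n^{\delta+o(1)}$.

**The stopping time.** A *candidate at time $t$* is a pair $(A,R)$ of disjoint sets with $|A|=a$ and $|R|=r$ that satisfies two conditions.

- The set $A$ lies in a container at time $t$.
- All but at most $(\alpha+2)\varepsilon m^2$ pairs inside $R$ are both lonely in $A\cup R$ and unexposed at time $t$.

The candidates at time $t$ are also determined by the first $t$ bits.

**Lemma 5.** *If all prefixes of the transcript are good, then $Y=A\cup R$ for some candidate $(A,R)$ at some time $t\le N$.*

*Proof.* We grow a set $S$, initially empty. For $t=1,\dots,N$ in turn, do the following. As long as some $v\in Y$ has $|Q_t(v)\cap(Y\setminus S)|>\varepsilon m$, add $Q_t(v)$ to $S$. Let $S_t$ be the set obtained after time $t$, with $S_0=\emptyset$.

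Each addition covers more than $\varepsilon m$ new vertices of $Y$. So there are at most $J$ additions in total, and $S_t$ is a container at time $t$. Counting pairs by their tails shows that, for every $t\ge0$,
$$H_t\text{ has at most }y\varepsilon m\text{ pairs inside }Y\setminus S_t.\tag{3}$$

Suppose first that $|Y\cap S_N|\ge a$, and let $t$ be the first time with $|Y\cap S_t|\ge a$. Choose an $a$-set $A$ with
$$Y\cap S_{t-1}\subseteq A\subseteq Y\cap S_t,$$
and put $R=Y\setminus A$. Then $R\subseteq Y\setminus S_{t-1}$. Among the pairs inside $R$:

- at most $\varepsilon m^2$ are not lonely in $Y$, by Lemma 1;
- at most $y\varepsilon m$ are exposed at time $t-1$, by (3);
- at most one is lonely in $Y$ and has the color of the player who wrote bit $t$.

By (R2), every other pair inside $R$ is lonely and unexposed at time $t$. The exceptions number at most $(\alpha+2)\varepsilon m^2$ for large $n$, so $(A,R)$ is a candidate at time $t$.

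Suppose instead that $|Y\cap S_N|<a$. Choose an $a$-set $A$ with $Y\cap S_N\subseteq A\subseteq Y$, and put $R=Y\setminus A$. The set $A$ lies in the container $Y$. Lemma 1 and (3) show that $(A,R)$ is a candidate at time $N$. ∎

**No candidate is independent.** Fix a time $t$ and a good prefix of length $t$. Let $(A,R)$ be a candidate, and let $F$ be the set of pairs inside $R$ that are lonely in $A\cup R$ and unexposed. Each pair of $F$ is the only pair of its color inside $A\cup R$. Therefore (R1) gives
$$\mu_t(A\cup R\text{ is independent})\le\mu_t\big((A,R)\text{ is a frame}\big)\prod_{e\in F}\mu_t(e\text{ is a non-edge}).\tag{4}$$
Since $r=(\alpha-1)m+O(1)$, the product is at most
$$q^{(1-\varepsilon)|F|}\le\lambda^{-(1-\varepsilon)\left(\frac12(\alpha-1)^2-(\alpha+2)\varepsilon-o(1)\right)m^2}.\tag{5}$$

The sum of $\mu_t((A,R)\text{ is a frame})$ over all candidates is the expected number of candidates that are frames. For typical $G$, apply Lemma 3 to each of the $n^{O(J)}$ containers, with $s=(\delta+o(1))m$. Note that $L^{2a+r}=e^{O(m\log m)}$. For other $G$, use the trivial bound $n^y$ and the goodness of the prefix. The sum is thus at most
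$$\lambda^{\left(\frac{\delta^2}{2(1-\varepsilon)}+o(1)\right)m^2}+n^ye^{-m^3},\tag{6}$$
and the last term tends to zero.

Combining (4), (5) and (6), uniformly over $t$ and over good prefixes,
$$\mu_t\big(A\cup R\text{ is independent for some candidate at time }t\big)\le\lambda^{-(I(\alpha,\delta)-O(\varepsilon)-o(1))m^2},$$
where the constant in $O(\varepsilon)$ depends only on $\alpha$.

Average over prefixes and sum over the $N+1$ values of $t$. By Lemma 5 and (2),
$$\mathbb P(Y\text{ is independent})\le e^{-m^3}+(N+1)\,\lambda^{-(I(\alpha,\delta)-O(\varepsilon)-o(1))m^2}.$$
We have $N+1=\lambda^{O(m)}$, and $\varepsilon$ was arbitrary. The theorem follows. ∎

## C Section 5 Proofs

### C.1 Proof of Corollary 1

Fix $\alpha>1+\delta$ and one length $T\le T_{\max}$. Stop the decoder once it has chosen $\lceil\alpha m\rceil=O(\log n)$ vertices. Each choice uses $O(T)$ neighborhood sums, including one to find the vertices that are still feasible. Everything else is done by the controller.

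The stopped decoder is therefore a network of capacity $O(Tw\kappa\log^2n)\le n^{\delta+o(1)}$. By Proposition 1 and Theorem 2, it reaches size $\alpha m$ with probability $e^{-\Omega(\log^2n)}$. A union bound over the at most $n$ lengths shows that, with high probability, none of the runs reaches this size. The optimum is $(2+o(1))m$ with high probability, which gives the claim. ∎

### C.2 Proof of Corollary 2

**Products.** One product is one step of sum aggregation with $b=n^{o(1)}$. Proposition 1 and Theorem 2 give the upper bound. The network of Appendix A uses only products with standard basis vectors, which gives the lower bound.

**Probes.** A probe is answered with one bit by the player who holds that pair. The resulting protocol has $n^{\gamma+o(1)}$ bits, so its load is at most $n^{\gamma/2+o(1)}$. Theorem 2 gives the upper bound.

For the lower bound, run the algorithm of Appendix A with $\delta=\gamma/2$, reading only the pairs inside $G'$ in the second stage. This takes $O(n\log n+n^\gamma)$ probes.

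**Streams.** Give each pair an independent uniform time in $[0,1]$, made public, and stream the edges in time order. Color each pair according to which of $k$ equal subintervals contains its time. The order and the coloring then have the required laws.

In each pass, the players in turn feed their edges to the algorithm and write its memory on the board. The protocol has $n^{\gamma+o(1)}$ bits, so the upper bound follows as for probes.

For the lower bound, each greedy step takes one pass and $O(n)$ bits of memory. Storing $G'$ takes one more pass and $O(n^\gamma)$ bits. Passes times memory is $O(n^\gamma\log n)$. ∎
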